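# On Learning Discrete Graphical Models with Global Factors using Group-Sparse Regression on Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering the sparse pairwise graph of an $m$-ary distribution on $p$ variables that also contains strong *global* factors. These may involve all $p$ variables and may shift every conditional distribution by a constant. Our estimator is node-wise group-sparse logistic regression in which the residuals of earlier regressions serve as extra covariates.

We first treat hidden variables and smooth global factors that act through a $k$-dimensional incoherent subspace. For $k$ up to order $p^{1/3}$, the graph is recovered exactly from $\mathrm{poly}(k)\log p$ samples. Our main result removes both smoothness and incoherence. It allows an arbitrary bounded-influence function of an unknown additive statistic with $e^K$ values, $K$ hidden variables with any joint law, and $K$ nats of further misspecification. From $O(K\log p)$ samples, the estimate is then exactly correct outside a set of $O(K)$ vertices. This number is optimal even with infinite data. Both results hold at every temperature.

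## 1 Introduction

**Pairwise Estimators and Higher-Order Factors.** Jalali, Ravikumar, Vasuki and Sanghavi [13] asked whether a pairwise estimator can find the graph of a model that has higher-order factors. They showed that group-sparse multiclass logistic regression does so under an incoherence condition, provided the higher-order parameters at each node have small total norm. Their sample size grows exponentially in the order $c$ of the factors. Some restriction is needed, since a strong factor of order $c$ can encode a noisy parity [15].

**Global Factors.** Many higher-order effects of interest are neither small nor of low order. Models of neural populations include a free function of the total spike count [22]. Protein fitness is often a nonlinear function of an additive trait [18]. Summing out a hidden common cause leaves a factor on all of its children. In each case the factor depends on the configuration through a few sums $\sum_r w_r(x_r)$, whose weights may be unknown. We determine how much of the graph such factors can conceal.

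**Our Results: Low-rank local fields.** Suppose the global factors add to each conditional log-odds a term lying near an unknown $k$-dimensional subspace with coherence $\mu$. Theorem 1 gives exact recovery when $p\gtrsim\mu^2k^3$ and $n\gtrsim\mu^4k^6\log p$.

**Our Results: Arbitrary global factors.** Theorem 2 allows any function of an additive statistic with values in any abelian group, as long as each variable has bounded influence on it. Counts, modular sums and parities of any length are included. If the statistic takes $e^K$ values, then $n=O(K\log p)$ samples determine the graph outside $O(K)$ vertices. The estimator solves $O(p\log p)$ convex programs of the size used in [13]. It does not know $K$ and does not learn the factor. Theorem 3 shows that $\Omega(K)$ exceptional vertices and $\Omega(\sqrt K)$ samples are necessary. We leave the gap between $\sqrt K$ and $K\log p$ open.

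**Existing approaches.** Fully observed pairwise models of bounded degree can be learned at every temperature [4, 15, 24]. The extensions to order $c$ [12, 15, 23] take time $p^{\Theta(c)}$, and here $c$ may equal $p$. Chandrasekaran et al. [6] handle hidden variables in Gaussian models, under incoherence conditions and with $n\gtrsim p$. For discrete data, Nussbaum and Giesen [17] analyze the full likelihood with conditionally Gaussian hidden variables, and Taeb et al. [21] propose a nuclear-norm penalized conditional likelihood. Bresler et al. [5] treat hidden variables in ferromagnets of bounded degree. Feinauer and Lucibello [11] study empirically a pairwise energy supplemented by a neural network. Jayakumar et al. [14] allow metastable samples, whose conditionals remain close to those of the model. We know of no earlier polynomial-time guarantee covering either of our settings.

Several ingredients have precedents. Residuals stand in for confounders in surrogate variable analysis [16]. Conditioning on a subset of variables to weaken dependence is used in [8, 20]. Lemma 4 shows that our factors, after smoothing, have low-complexity gradients in the sense of [1, 7, 9]. Its trace bound is of the kind known for the Fisher information of quantized data [2].

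## 2 Problem Setup and Notation

**The pairwise part.** Let $V=\{1,\dots,p\}$ and $X\in\{1,\dots,m\}^V$. Let $e(j)\in\mathbb R^m$ be the $j$-th unit vector, and let $\mathbb R^m_0$ be the space of vectors with zero sum. For a graph $(V,E)$ with neighborhoods $\mathcal N(r)$ of size at most $d$, put

$$\psi(x)=\sum_r\theta_r\cdot e(x_r)+\sum_{\{r,t\}\in E}e(x_r)^\top\theta_{rt}\,e(x_t),\qquad h_r(x)=\theta_r+\sum_t\theta_{rt}\,e(x_t).$$

Here $\theta_{tr}=\theta_{rt}^\top$, and $\theta_{rt}=0$ for non-edges. Without loss of generality, $\theta_r$ and the rows and columns of $\theta_{rt}$ lie in $\mathbb R^m_0$. With $\|\cdot\|$ the Euclidean or Frobenius norm, we assume throughout that

$$\|\theta_r\|+\sum_t\|\theta_{rt}\|\le\beta\quad\text{for all } r,\qquad\|\theta_{rt}\|\ge\theta_{\min}\quad\text{for }\{r,t\}\in E.$$

The bound $\beta\ge1$ is arbitrary. We observe $n$ independent samples from a law $P$, which Sections 3 and 4 relate to $\psi$. The goal is to estimate $E$.

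### 2.1 Notation

We write $\hat{\mathbb E}$ for the average over the samples and $\langle a,b\rangle=\hat{\mathbb E}[ab^\top]$. The softmax map is $\sigma$, entropy is $H$, and Kullback–Leibler divergence is $D$. Set $\delta=e^{-5\beta}/m$. For a probability vector $q$, let $\Lambda(q)$ be the projection of $(\log\max(q_j,\delta))_j$ onto $\mathbb R^m_0$. The map $\Lambda$ is bounded and $1/\delta$-Lipschitz, and $\sigma(\Lambda(q))=q$ when $q\ge\delta$ entrywise.

The letter $C$ denotes constants, varying between occurrences, that are polynomial in $m,d,e^\beta$. The constant $C_0$ is also polynomial in $1/\theta_{\min}$.

A function has *differences at most $b$* if changing one coordinate changes it by at most $b$. For such a function $f$ of at most $s$ coordinates, any product law $\nu$ and any law $\rho$, the Efron–Stein and Marton inequalities [3] give

$$\mathrm{Var}_\nu f\le sb^2/4,\qquad|\mathbb E_\rho f-\mathbb E_\nu f|\le b\sqrt{sD(\rho\|\nu)/2}.\tag{1}$$

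### 2.2 Model Selection by Regression on Residuals

The estimator runs $N=\lceil200\log p\rceil$ independent rounds on the same data. In a round, each vertex receives a uniform color from $L=30d$ colors and a uniform time in $[0,1]$, all independently. Vertices are processed in order of time. The *covariates* of $r$ are:

- the constant $e(1)$;
- the indicators $e(X_t)$ of all vertices $t$ whose color differs from that of $r$;
- the residuals $\hat\xi_t$, defined below, of all earlier vertices with the color of $r$.

With one $m\times m$ matrix $\Theta_\phi$ for each covariate $\phi$, and $\lambda_n=12\sqrt{(\log p)/n}$, we solve

$$\min_\Theta\ \hat{\mathbb E}\big[-\log\sigma(F)_{X_r}\big]+\lambda_n\|\Theta\|_{1,2},\qquad F=\sum_\phi\Theta_\phi\phi,\quad\|\Theta\|_{1,2}=\sum_\phi\|\Theta_\phi\|.\tag{2}$$

Let $\hat\Theta_r$ be a solution and $\hat F_r$ its fitted field. Put $\hat p_r=\sigma(\hat F_r)$ and $\hat\xi_r=e(X_r)-\hat p_r$. For $r<u$, the round votes for the edge $\{r,u\}$ if

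$$\|\langle\Lambda(\hat p_r),\hat\xi_u\rangle\|>\delta\theta_{\min}/2.$$

The estimate $\hat E$ consists of the pairs that win a majority of the rounds.

The optimality conditions of (2) give $\hat F_r\in\mathbb R^m_0$ and

$$\|\langle\hat\xi_r,\phi\rangle\|\le\lambda_n\ \text{ for every covariate }\phi,\qquad\hat{\mathbb E}[\hat\xi_r\cdot\hat F_r]=\lambda_n\|\hat\Theta_r\|_{1,2}.\tag{3}$$

Hence residuals of the same color are nearly orthogonal. A poor fit at $r$ forces $\hat\xi_r$ to correlate with the omitted global field, and a low-dimensional field can correlate with only a few orthogonal vectors. Both theorems rest on this observation.

Call $r$ *clean* if none of its neighbors has its color. Call a pair $r<u$ *well colored* if both vertices are clean and no vertex of $\mathcal N(r)\setminus\{u\}$ has the color of $u$. A given pair fails to be well colored with probability at most $3d/L=1/10$.

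## 3 Models with Low-Rank Local Fields

### 3.1 Assumptions

Let $\zeta$ be an unobserved variable, possibly constant, defined jointly with $X$.

(A1) **Boundedness:** $P(X_r=\cdot\mid\zeta,X_{\setminus r})=\sigma(h_r+Z_r)$, where $Z_r\in\mathbb R^m_0$ and $\|Z_r\|\le\beta$.

(A2) **Low rank:** There are a subspace $\mathcal W\subseteq(\mathbb R^m_0)^V$ of dimension at most $k$ and a random $z\in\mathcal W$ with $\max_r\|Z_r-z_r\|\le\gamma$.

(A3) **Spread:** The orthogonal projection $\Pi$ onto $\mathcal W$, written in $m\times m$ blocks, has $\mathrm{tr}\,\Pi_{rr}\le\mu k/p$ for all $r$. Here $\mu,k\ge1$.

If $X$ given $\zeta$ is the pairwise model with extra node potentials $z(\zeta)\in\mathcal W$, then (A2) holds with $\gamma=0$, whatever the law of $\zeta$. It also holds for a factor $\exp\{pG(p^{-1}\sum_rw_r(x_r))\}$ with bounded $w_r(\cdot)\in\mathbb R^k$ and bounded $\nabla^2G$. In that case Taylor's theorem gives $\gamma=O(1/p)$. Small higher-order factors, as in [13], correspond to $\mathcal W=\{0\}$.

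### 3.2 Main Theorem

**Theorem 1.** *Assume (A1)–(A3), with*

$$p\ge C_0\mu^2k^3,\qquad n\ge C_0\mu^4k^6\log p,\qquad\gamma\le1/(C_0\mu k).$$

*Then $\hat E=E$ with probability at least $1-C/p$.*

We first give three lemmas, in a form that also serves Section 4. In each round, choose for every $r$ a $\sigma$-field $\mathcal G_r$ generated by $\zeta$ and by some variables other than $X_r$. These must include all variables of other colors and all earlier ones of the same color. Choose also a $\mathcal G_r$-measurable probability vector $\bar q_r\ge\delta$. Define

$$q_r=P(X_r=\cdot\mid\mathcal G_r),\qquad\xi_r=e(X_r)-q_r,\qquad Z_r=\Lambda(\bar q_r)-h_r,$$

$$\eta_r^2=\hat{\mathbb E}D(q_r\|\hat p_r)+\hat{\mathbb E}D(q_r\|\bar q_r).$$

**Lemma 1 (Noise).** *With probability at least $1-C/p$, the following holds in every round and for every $r$. Each covariate $\phi$ of $r$ has $\|\langle\xi_r,\phi\rangle\|\le\lambda_n/2$, and $\|\langle\xi_r,\phi\rangle\|\le C\lambda_n$ for $\phi\in\{\bar q_r,\Lambda(\bar q_r)\}$.*

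*Proof.* Condition on the colors, the times, and the generators of $\mathcal G_r$ in all $n$ samples. This fixes every $\phi$ in the statement. The $n$ values of $\xi_r\phi^\top$ are then independent and centered, with norm at most $2$ for a covariate and at most $C$ otherwise. The mean of $n$ independent centered vectors of norm at most $b$ has norm above $a$ with probability at most $2e^{-na^2/2b^2}$ [19]. So each bound fails with probability at most $2p^{-4.5}$, and there are at most $Np(p+2)$ bounds. □

From now on we work on the event of Lemma 1.

**Lemma 2 (Basic Inequality).** *If $r$ is clean, then*

$$\mathcal E_r:=\hat{\mathbb E}D(q_r\|\hat p_r)+\tfrac{\lambda_n}2\|\hat\Theta_r\|_{1,2}\le\hat{\mathbb E}D(q_r\|\bar q_r)+\hat{\mathbb E}[\hat\xi_r\cdot Z_r]+C\lambda_n.$$

*Proof.* The map $F\mapsto D(q_r\|\sigma(F))$ is convex with gradient $\sigma(F)-q_r$. Hence, in each sample,

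$$D(q_r\|\hat p_r)\le D(q_r\|\bar q_r)+(\hat\xi_r-\xi_r)\cdot(\Lambda(\bar q_r)-\hat F_r).$$

By (3) and Lemma 1, $\hat{\mathbb E}[(\hat\xi_r-\xi_r)\cdot\hat F_r]\ge\frac{\lambda_n}2\|\hat\Theta_r\|_{1,2}$ and $|\hat{\mathbb E}[\xi_r\cdot\Lambda(\bar q_r)]|\le C\lambda_n$. Since $r$ is clean, $h_r$ is a combination of its covariates, so (3) gives $\hat{\mathbb E}[\hat\xi_r\cdot h_r]\le\beta\lambda_n$. □

**Lemma 3 (Correct Votes).** *The vote on a well colored pair $r<u$ is correct if*

$$\|\langle Z_r,\hat\xi_u\rangle\|+C(\eta_r+\eta_u+\lambda_n)<\delta\theta_{\min}/2.$$

*Proof.* By Pinsker's inequality, $\hat{\mathbb E}\|\hat p_v-\bar q_v\|_1$ and $\hat{\mathbb E}\|q_v-\bar q_v\|_1$ are at most $3\eta_v$ for every $v$. Thus $\langle\Lambda(\hat p_r),\hat\xi_u\rangle$ is within $C\eta_r$ of $\langle h_r+Z_r,\hat\xi_u\rangle$. Every term of $h_r$ except $\theta_{ru}e(X_u)$ involves a covariate of $u$. So $\langle h_r,\hat\xi_u\rangle$ is within $\beta\lambda_n$ of

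$$\theta_{ru}\,\hat{\mathbb E}\big[\mathrm{diag}\,e(X_u)-e(X_u)\hat p_u^\top\big].$$

Replace $\hat p_u$ by $\bar q_u$, then $e(X_u)$ by $q_u$ using Lemma 1, and then $q_u$ by $\bar q_u$. At a cost of $C(\eta_u+\lambda_n)$, this gives $\theta_{ru}\Sigma$ with $\Sigma=\hat{\mathbb E}[\mathrm{diag}\,\bar q_u-\bar q_u\bar q_u^\top]$. On $\mathbb R^m_0$ we have $\Sigma\succeq\delta I$. Hence $\|\theta_{ru}\Sigma\|$ is at least $\delta\theta_{\min}$ for an edge and is zero otherwise. □

*Proof of Theorem 1.* Let $\mathcal G_r$ be generated by $(\zeta,X_{\setminus r})$ and take $\bar q_r=q_r$. Then $Z_r$ is as in (A1). Put $\omega=(k/p+k\lambda_n)^{1/2}+\gamma$.

*Average error.* Let $A$ be the set of clean vertices of one color, and stack their residuals into $\hat\xi_A$. By (3), $\langle\hat\xi_A,\hat\xi_A\rangle$ has operator norm at most $2+p\lambda_n$. The vector $z_A$ has norm at most $2\beta\sqrt p$ and lies in a fixed subspace of dimension at most $k$. Projecting $\hat\xi_A$ onto that subspace gives

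$$\hat{\mathbb E}[\hat\xi_A\cdot z_A]\le2\beta\sqrt{pk(2+p\lambda_n)}.$$

By Lemma 2, therefore,

$$\sum_{v\in A}\mathcal E_v\le Cp\omega.\tag{4}$$

*Earlier vertices.* Let $v$ be clean, earlier than $u$, and of the same color. Every covariate of $v$ is a covariate of $u$. So (3) gives $\|\langle\hat F_v,\hat\xi_u\rangle\|\le2\mathcal E_v$ and $\|\langle h_v,\hat\xi_u\rangle\|\le\beta\lambda_n$.

On $\mathbb R^m_0$, the convex function $\Delta\mapsto D(q_v\|\sigma(\Lambda(q_v)+\Delta))$ has minimum zero at the origin, and its Hessian is at least $\delta e^{-2}I$ on the unit ball. It is therefore at least $\min(\|\Delta\|^2,\|\Delta\|)/C$. Since $\mathcal E_v\le C$, we get $\hat{\mathbb E}\|\hat F_v-h_v-Z_v\|\le C\sqrt{\mathcal E_v}$. Hence

$$\|\langle z_v,\hat\xi_u\rangle\|\le C\sqrt{\mathcal E_v+\omega}.\tag{5}$$

*All vertices.* Fix any $r$ and $u$, possibly equal. We have $z_r=\sum_v\Pi_{rv}z_v$ and $\sum_v\|\Pi_{rv}\|^2=\mathrm{tr}\,\Pi_{rr}\le\mu k/p$.

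Condition on the samples, including their values of $z$, and on the color and time of $u$. Suppose this time is at least $1/100$. For $v\notin\{u\}\cup\mathcal N(u)$, let $\chi_v$ indicate that $v$ is clean, earlier than $u$, and of the same color. Then $\mathbb E\chi_v\ge1/C$, and indicators at graph distance above two are independent. Summing over these $v$, put

$$z_r'=\sum_v\frac{\chi_v}{\mathbb E\chi_v}\Pi_{rv}z_v.$$

In each sample, both the variance and the squared bias of $z'_r$ as an estimate of $z_r$ are at most $C\mu k/p$. By Markov's inequality,

$$\hat{\mathbb E}\|z_r-z_r'\|\le C\sqrt{\mu k/p}\tag{6}$$

with probability at least $0.98$ over the round, counting the requirement on the time of $u$. When this happens, (4), (5) and Cauchy–Schwarz give

$$\|\langle Z_r,\hat\xi_u\rangle\|\le C\sqrt{\mu k\omega}.$$

*Voting.* For a pair $r<u$, apply the last bound to $(r,u)$, $(r,r)$ and $(u,u)$. By Lemma 2, the last two cases give $\eta_r^2,\eta_u^2\le C\sqrt{\mu k\omega}$. For large $C_0$, the product $\mu k\omega$ is small enough for Lemma 3 to apply. So the vote is correct whenever the pair is well colored and the three events (6) hold. Given the samples, this happens independently across rounds with probability at least $0.84$. Hoeffding's inequality and a union bound over pairs finish the proof. □

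## 4 Models with Arbitrary Global Factors

Consider a mixture $Q=\int Q_\zeta\,\pi(d\zeta)$, with $\pi$ arbitrary, of the laws

$$Q_\zeta(x)\propto\exp\Big\{\psi(x)+\sum_rz_r(\zeta)\cdot e(x_r)+U(T(x))+\Gamma(x)\Big\},\qquad T(x)=\sum_rw_r(x_r).$$

The maps $w_r$ take values in an abelian group. None of these objects is known to the estimator.

### 4.1 Assumptions

Let $K\ge1$.

(B1) **Global factor:** $T$ takes at most $e^K$ values, and $U\circ T$ has differences at most $\beta$.

(B2) **Hidden variables:** $z(\zeta)$ lies in a subspace of $(\mathbb R^m_0)^V$ of dimension at most $K$, and $\|z_r(\zeta)\|\le\beta$.

(B3) **Mismatch:** $\Gamma$ has differences at most $\gamma\le1$, and the data law satisfies $D(P\|Q)\le K$.

Under these assumptions, every single-site conditional probability of $Q_\zeta$ is at least $\delta$.

A function of $k$ parities satisfies the counting condition in (B1) with $K=k$. A function of $k$ subset counts satisfies it with $K=k\log(p+1)$. An $\ell_\infty$-Lipschitz function of $k$ real traits with bounded weights fits with $K=O(k\log p)$: round the weights to multiples of $1/p$ and absorb the bounded change in log-density into (B3). Assumption (B3) also permits hard constraints, since $P$ may be $Q$ conditioned on any event of probability at least $e^{-K}$.

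### 4.2 Main Theorem

**Theorem 2.** *Assume (B1)–(B3), with $\gamma\le1/C_0$ and*

$$n\ge C_0K\log p.$$

*With probability at least $1-C/p$, there is a set $S$ of at most $C_0K$ vertices such that $\hat E$ and $E$ agree on every pair in $V\setminus S$.*

This also yields an estimate with $O(K)$ wrong edges. Keep a maximal subgraph of $\hat E$ with degrees at most $d$. A discarded true edge inside $V\setminus S$ must touch a kept edge that meets $S$. So the result differs from $E$ in at most $(d^2+2d)|S|$ edges.

The full conditionals need no longer satisfy (A2). Under a parity factor, for instance, the field at $r$ is a global sign multiplied by the spin $X_r$, and these vectors span all $p$ dimensions. We show that the fields become low-dimensional once the later variables of a color are averaged out. The first lemma is where additivity of $T$ gives the low dimension.

For $I\subseteq V$, write $T_I=\sum_{r\in I}w_r(x_r)$. Fixing the remaining coordinates shows that $T_I$ takes at most $e^K$ values.

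**Lemma 4 (One Ellipsoid Contains All Gradients).** *Let $|I|\le s$. There is a matrix $M_I\succeq0$ with $\|M_I\|^2\le CK$ that has the following property. Let $f(x_I)$ be any function of $T_I$ with differences at most $\beta$, and put $\Phi(\nu)=\mathbb E_\nu f$ for product laws $\nu$. If all marginals of $\nu$ are at least $\delta/2$, then for every $g\in(\mathbb R^m_0)^I$,*

$$\Big|\frac d{d\alpha}\Phi(\nu+\alpha g)\Big|_{\alpha=0}\le\big(s\,g^\top M_Ig\big)^{1/2},$$

*where $\nu+\alpha g$ is the product law with marginals $\nu_r+\alpha g_r$.*

*Proof.* Generate $X_I\sim\nu$ in two steps. First put each $r$ in a set $J$ independently with probability $m\delta/2$. Then draw $X_r$ uniformly if $r\in J$, and otherwise from the law proportional to $\nu_r-\delta/2$. Define

$$y_r=\mathbf 1[r\in J]\,\big(e(X_r)-\mathbf 1/m\big),\qquad\bar y=\mathbb E[y\mid J,T_J],\qquad M_0=\mathbb E[\bar y\bar y^\top].$$

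The law of $(J,X_J)$ does not involve $\nu$ or $f$, so neither does $M_0$.

Since $\Phi$ is multilinear in the marginals, the derivative equals

$$\sum_{r,j}g_r(j)\,\mathbb E[f\mid X_r=j]=\frac2\delta\,\mathbb E[f\,(g\cdot y)].$$

By additivity, $f$ is a function of $(J,T_J,X_{I\setminus J})$. Given $J$, the vector $X_{I\setminus J}$ is independent of $X_J$. So we may replace $y$ by $\bar y$. As $\mathbb E\bar y=0$, Cauchy–Schwarz and (1) bound the derivative in absolute value by $(\beta/\delta)(s\,g^\top M_0g)^{1/2}$.

The $y_r$ are independent and centered, so the eigenvalues of $M_0\preceq\mathbb E[yy^\top]$ are at most one. For fixed $J$, Pinsker's inequality and independence give

$$\mathbb E\|\bar y\|^2\le2\sum_{r\in J}\big(H(X_r)-H(X_r\mid T_J)\big)\le2\big(H(X_J)-H(X_J\mid T_J)\big)\le2K.$$

Thus $\|M_0\|^2\le\mathrm{tr}\,M_0\le2K$. Take $M_I=(\beta/\delta)^2M_0$. □

Extend $P$ to $(\zeta,X)$ using the conditional law of $\zeta$ given $X$ under $Q$. The joint divergence from $Q$ is still at most $K$. Fix a round. Let $\mathcal G_r$ be generated by $\zeta$, the variables of other colors, and the earlier variables of the color of $r$. Take $\bar q_r=Q(X_r=\cdot\mid\mathcal G_r)\ge\delta$. By the chain rule, for each color,

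$$\sum_{r\text{ of that color}}\mathbb E_PD(q_r\|\bar q_r)\le K.\tag{7}$$

**Lemma 5 (The Fields Are Nearly Low-Dimensional).** *Let $A$ be a set of $s$ clean vertices of one color, where $s\ge K$ and $\gamma s\le K$. There is a matrix $M\succeq0$, not depending on $(\zeta,X)$, with $\|M\|^2\le CK$, such that*

$$Y_A=\sup\Big\{\sum_{r\in A}g_r\cdot Z_r-(s\,g^\top Mg)^{1/2}:\ g_r\in\mathbb R^m_0,\ \|g_r\|\le1\Big\}$$

*satisfies $0\le Y_A\le Cs$ and $\mathbb E_PY_A\le Cs(K/s)^{1/4}$.*

*Proof.* The bounds $0\le Y_A\le Cs$ are immediate. Entropies and expectations below are under $P$. Let $\mathcal O$ be generated by $\zeta$ and the variables of other colors.

*Splitting $A$.* Go through $A$ in order of time and place each $r$ in one of two parts. Choose the part whose current members, together with $\mathcal O$, leave $X_r$ the larger conditional entropy. Let $I$ be either part, and let $\mathcal F$ be generated by $(\zeta,X_{V\setminus I})$. Since $\mathcal F$ contains the other part, the chain rule gives the first inequality below. The second holds because $\mathcal G_r$ contains the earlier members of $I$.

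$$\sum_{r\in I}H(X_r\mid\mathcal F)\le H(X_I\mid\mathcal O),\qquad\sum_{r\in I}H(X_r\mid\mathcal G_r)\le H(X_I\mid\mathcal O).\tag{8}$$

Let $\rho'$ be the law of $X_I$ given $\mathcal F$ under $P$, and define

$$\rho(x_I)\propto\exp\Big\{\sum_{r\in I}(h_r+z_r)\cdot e(x_r)+f(x_I)\Big\},\qquad f(x_I)=U\big(T_{V\setminus I}+T_I(x_I)\big).$$

The conditional law of $X_I$ under $Q$ differs from $\rho$ by a factor of at most $e^{\gamma s}$. Hence $\mathbb ED(\rho'\|\rho)\le2K$. Because $I$ is clean, $\rho$ depends only on $\mathcal O$ and $T_{V\setminus I}$. Therefore

$$H(X_I\mid\mathcal O)\le K+H(X_I\mid\mathcal O,T_{V\setminus I})\le K-\mathbb E\log\rho(X_I)\le3K+H(X_I\mid\mathcal F).\tag{9}$$

*Comparing predictors.* For $r\in I$, let $a_r$ be the marginal of $\rho'$ at $r$. Let $b_r$ and $\bar b_r$ be the laws of $X_r$ given the earlier variables of $I$, under $\rho'$ and $\rho$ respectively. Put $\bar a_r=\mathbb E[\bar b_r\mid\mathcal F]$, which is at least $\delta$. By (8) and (9),

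$$\sum_{r\in I}\mathbb ED(b_r\|a_r)\le3K,\qquad\sum_{r\in I}\mathbb ED(b_r\|q_r)\le3K.$$

By convexity and the chain rule,

$$\sum_{r\in I}\mathbb ED(a_r\|\bar a_r)\le\sum_{r\in I}\mathbb ED(b_r\|\bar b_r)\le2K.$$

Apply these bounds, (7) and Pinsker's inequality along the chain $\bar q_r,q_r,b_r,a_r,\bar a_r$. With $\tilde Z_r=\Lambda(\bar a_r)-h_r$, we obtain

$$\sum_{r\in I}\mathbb E\|Z_r-\tilde Z_r\|\le C\sqrt{sK}.\tag{10}$$

*A product approximation.* Let $\bar a$ be the product of the $\bar a_r$. Then

$$\mathbb ED(\rho'\|\bar a)=\sum_{r\in I}\mathbb ED(b_r\|a_r)+\sum_{r\in I}\mathbb ED(a_r\|\bar a_r)\le5K.$$

The function $\log(\bar a/\rho)$ has differences at most $C$, and its mean under $\rho'$ is at most $D(\rho'\|\rho)$. By (1),

$$\Delta:=D(\bar a\|\rho)\le D(\rho'\|\rho)+C\sqrt{sD(\rho'\|\bar a)}.$$

Hence $\mathbb E\Delta\le C\sqrt{sK}$.

*Approximate stationarity.* For a product law $\nu$, with $\Phi(\nu)=\mathbb E_\nu f$,

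$$D(\nu\|\rho)=\sum_{r\in I}\nu_r\cdot(\log\nu_r-h_r-z_r)-\Phi(\nu)+\text{const}.$$

Take any admissible $g$, and let $\nu=\bar a-\alpha g_I$ with $\alpha=\frac\delta2(K/s)^{1/4}$. Then

$$\nu_r\cdot\log\nu_r-\bar a_r\cdot\log\bar a_r=-\alpha\,g_r\cdot\Lambda(\bar a_r)+D(\nu_r\|\bar a_r),$$

and the last term is at most $\alpha^2/\delta$. Lemma 4 applies along the whole segment from $\bar a$ to $\nu$. So

$$0\le D(\nu\|\rho)\le\Delta-\alpha\sum_{r\in I}g_r\cdot(\tilde Z_r-z_r)+\frac{s\alpha^2}\delta+\alpha\big(s\,g_I^\top M_Ig_I\big)^{1/2}.$$

Thus, simultaneously for all admissible $g$,

$$\sum_{r\in I}g_r\cdot(\tilde Z_r-z_r)\le\big(s\,g_I^\top M_Ig_I\big)^{1/2}+\frac\Delta\alpha+\frac{s\alpha}\delta.\tag{11}$$

The last two terms have expectation at most $Cs(K/s)^{1/4}$.

Finally, by (B2), $z_A$ lies in a fixed subspace of dimension at most $K$. If $\Pi'$ projects onto it, then $g\cdot z_A\le\beta(s\,g^\top\Pi'g)^{1/2}$. Add (10) and (11) over the two parts $I_1,I_2$, and take $M=3(M_{I_1}\oplus M_{I_2})+3\beta^2\Pi'$. □

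*Proof of Theorem 2.* Let $\varepsilon\in(0,1)$ be chosen below, and put $s=\lceil K/\varepsilon^4\rceil$. For large $C_0$ we have $\gamma s\le K$ and $s\lambda_n^2\le\varepsilon^2$.

*Uniform bounds.* Each round has at most $p^s$ sets $A$ as in Lemma 5, and $n\varepsilon^2\ge144\,s\log p$. Also $D(q_r\|\bar q_r)\le\log(1/\delta)$. By Hoeffding's inequality, Lemma 5 and (7), with probability at least $1-C/p$ every such set in every round satisfies

$$\hat{\mathbb E}Y_A\le C\varepsilon s,\qquad\sum_{r\in A}\hat{\mathbb E}D(q_r\|\bar q_r)\le C\varepsilon s.\tag{12}$$

*Using orthogonality.* Let $A=\{r_1,\dots,r_s\}$ be such a set, and let $u_1,\dots,u_s$ be distinct vertices that share a color. We claim that

$$\sum_{j=1}^s\|\langle Z_{r_j},\hat\xi_{u_j}\rangle\|\le C\varepsilon s.\tag{13}$$

Let $B_j$ be $\langle Z_{r_j},\hat\xi_{u_j}\rangle$ scaled to unit norm, or zero if it vanishes. In each sample, $g_{r_j}=B_j\hat\xi_{u_j}/\sqrt2$ is admissible in the definition of $Y_A$. The diagonal blocks of $\langle g,g\rangle$ have norm at most one. By (3), the other blocks have norm at most $\lambda_n$. Hence $\|\langle g,g\rangle\|^2\le s+s^2\lambda_n^2\le2s$. The left side of (13) equals $\sqrt2\,\hat{\mathbb E}[g\cdot Z_A]$, and

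$$\hat{\mathbb E}[g\cdot Z_A]\le\hat{\mathbb E}Y_A+\big(s\,\|M\|\,\|\langle g,g\rangle\|\big)^{1/2}\le C\varepsilon s+Cs(K/s)^{1/4}.$$

This proves (13). Taking $u_j=r_j$, Lemma 2 and (12) now give

$$\sum_{r\in A}\eta_r\le C\sqrt\varepsilon\,s.\tag{14}$$

*Wrong votes have a small cover.* Suppose a round votes wrongly on $L^2s$ disjoint well colored pairs. Then $s$ of them, $(r_j,u_j)$, have the same ordered pair of colors. Average the left side of the condition in Lemma 3 over these pairs. By (13) and (14), the average is at most $C\sqrt\varepsilon$. Choose $\varepsilon$ so that $C\sqrt\varepsilon<\delta\theta_{\min}/2$. Then one of the votes is correct, a contradiction.

In each round, take a maximal matching among the well colored pairs with wrong votes. Its endpoints number at most $2L^2s$ and cover all such pairs.

*Voting.* Let $S$ be the set of vertices that lie in this cover in more than $N/8$ rounds. Then $|S|\le16L^2s\le C_0K$. By Hoeffding's inequality, with probability at least $1-p^{-2}$ every pair is well colored in all but $N/5$ rounds. A pair in $V\setminus S$ then receives at most $N/5+N/4<N/2$ wrong votes. □

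## 5 Lower Bounds

Here $m=2$, $d=1$, $\beta=2$ and $\theta_{\min}=1$, and we write the states as $\pm1$. A coupling $Jx_rx_u$ has $\|\theta_{ru}\|=2|J|$.

**Theorem 3.** *Let $p$ be even, and let $2\le K\le p$ be an integer.*

*(a) Two models satisfying (B1)–(B3) have the same law, although their graphs differ in $\lfloor K/2\rfloor$ disjoint edges.*

*(b) Let $n\le\sqrt K/2$. For every estimator there is a model satisfying (B1)–(B3) on which, with probability at least $1/3$, it errs on at least $p/4$ disjoint pairs.*

*Proof. Part (a).* Let $\psi$ put coupling $1/2$ on $\lfloor K/2\rfloor$ disjoint edges. Let $T$ record the states of their endpoints, and let $U\circ T=-\psi$. The resulting law is uniform, as it is for the empty graph with $U=0$.

*Part (b).* Split $V$ into $p/2$ pairs, and label each as an edge or a non-edge by a fair coin. Let $\zeta$ be uniform on $\{1,\dots,K\}$. An edge has no field and has coupling $J$, where $\tanh J=\tanh^21$, so that $1\le2J\le2$. On a non-edge, both vertices have a common field $\pm1$. Its sign is drawn in advance, independently for each pair and each value of $\zeta$. The fields span at most $K$ dimensions.

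With probability at least $7/8$, the $n$ samples use distinct values of $\zeta$. On this event, after averaging over the signs, all pairs in all samples are independent with law $(1+x_rx_u\tanh^21)/4$, whatever the labels. The estimator is then wrong on at least half of the pairs with probability at least $1/2$. Some fixed choice of labels and signs is at least as bad as this average. □

By Theorems 2 and 3(a), all but $o(p)$ edges can be guaranteed if and only if $K=o(p)$. For functions of $k$ subset counts of binary variables, Theorem 2 gives this guarantee whenever $k=o(p/\log p)$. That range is also sharp. A suitable family of $O(p/\log p)$ subset counts determines $x$ [10], and $U$ can then cancel the entire pairwise model.
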